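\documentclass[draftclsnofoot]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\title{A Short Proof of the Capacity Region of the Finite-Alphabet MAC with Action-Dependent State Information at One Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dikstein, Permuter and Shamai found the capacity region of a finite-alphabet memoryless multiple-access channel (MAC) in which both encoders know a common message, while one encoder also holds a private message, takes actions that drive the channel states, and sees those states non-causally. We give a short, self-contained proof of their theorem, under the same average error criterion and including the cardinality bound. Both directions are organized around one quantity, which plays the role of a noise entropy. Achievability uses the exponential-variable coding of Li, El Gamal and Anantharam, analyzed by a single union bound. It needs no typical sets or bins, and no covering, Markov or Poisson matching lemma. In the converse, one exact identity for the noise entropy gives both rate bounds.
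\end{abstract}

\section{Introduction}
An encoder that knows the states of a channel in advance can adapt its input to them. If it can also act on the states before seeing them, its code has two stages, and a second transmitter adds a third. The usual capacity proofs grow with the number of stages, since each stage brings its own codebook and error events.

This paper concerns the Action-MAC of Dikstein, Permuter and Shamai \cite{DPS}. An uninformed encoder knows a common message. An informed encoder knows this message and a private one. It chooses an action sequence, observes the whole resulting state sequence, and then chooses its channel input. The main theorem of \cite{DPS} is a single-letter formula for the capacity region when the alphabets are finite. Its direct part uses binning, strong typicality, the covering lemma, the Markov lemma and five error events. Its converse derives the two rate bounds separately, each through the Csisz\'ar sum identity, and then applies the support lemma.

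Coding with non-causal state information goes back to Gel'fand and Pinsker \cite{GP}. Somekh-Baruch, Shamai and Verd\'u \cite{SSV} solved the MAC with a common message and one informed encoder, and Weissman \cite{W} introduced actions in the point-to-point setting. The Action-MAC contains both models. Kopetz, Permuter and Shamai \cite{KPS} later extended it to cooperating and cribbing encoders.

Shorter proofs of Gel'fand-Pinsker achievability have appeared since \cite{DPS}. Yassaee, Aref and Gohari \cite{YAG} keep the bins but use likelihood encoding and decoding. Li and El Gamal \cite{LE} reduce the problem to a channel without state by their strong functional representation lemma. The shortest proof we know, and the closest to this work, is that of Li and Anantharam \cite{LA}. There, the encoder and the decoder minimize differently weighted versions of the same random process, and the Poisson matching lemma bounds the probability that the two minimizers differ. Liu and Li \cite{LL} extend this method to general acyclic networks. They treat auxiliaries that are not decoded uniquely by a refinement lemma, which rests on a generalized matching lemma.

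In this work we place the two minimization rules of \cite{LA} on top of a superposition codebook \cite{Cover}, and we show that the matching lemma can then be dropped. An error requires a \emph{wrong message} to win the decoder's minimization, and the encoder never looks at the exponential variables of a wrong message. The inequality $1-e^{-t}\le t$ and a union bound therefore suffice. In the converse, the auxiliary variable is that of \cite{GP}, and the telescoping sum is the known mechanism behind the Csisz\'ar sum identity \cite{CK,Kramer}. We use it once, to evaluate the entropy of the output given both messages exactly. Each rate bound then takes one line, and the usual Carath\'eodory argument for the cardinality \cite{CK} involves only one functional. The theorem itself belongs to \cite{DPS}, and our contribution is the simpler proof. We do not revisit the Gaussian and duality results of that paper.

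Section \ref{sec:def} fixes the model, and Section \ref{sec:main} states the theorem and rewrites it in the form we prove. Sections \ref{sec:ach} and \ref{sec:conv} contain the two halves of the proof, and Section \ref{sec:end} concludes.

\section{Notation and Problem Definition}\label{sec:def}
All alphabets are finite, and logarithms are to base $2$. Boldface letters are sequences of length $n$. We write $Y^i=(Y_1,\dots,Y_i)$ and $S_{i+1}^n=(S_{i+1},\dots,S_n)$, with $Y^0$ and $S_{n+1}^n$ empty. We write $Z\sim\mathrm{Exp}(1)$ if $\Pr\{Z>t\}=e^{-t}$ for $t\ge0$. We set $z/0=\infty$, break ties in a fixed order, and fix conditional distributions given null events arbitrarily.

The Action-MAC is specified by two transition matrices, $P_{S|A}$ and $P_{Y|X_1,X_2,S}$.

\begin{definition}
An $(L_1,L_2,n)$ code has message sets $\mathcal M_j=\{1,\dots,L_j\}$ and, with $\mathcal M=\mathcal M_1\times\mathcal M_2$, four maps
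\[
f_1:\mathcal M_1\to\mathcal X_1^n,\qquad f_A:\mathcal M\to\mathcal A^n,\qquad
f_2:\mathcal M\times\mathcal S^n\to\mathcal X_2^n,\qquad g:\mathcal Y^n\to\mathcal M .
\]
The message pair $M=(M_1,M_2)$ is uniform on $\mathcal M$, and
\begin{equation}\label{eq:model}
\Pr\{\bS=\bs,\bY=\by\mid M=m\}=\prod_{i=1}^nP_{S|A}(s_i|a_i)\,P_{Y|X_1,X_2,S}(y_i|x_{1,i},x_{2,i},s_i),
\end{equation}
where $\bx_1=f_1(m_1)$, $\ba=f_A(m)$ and $\bx_2=f_2(m,\bs)$. The error probability is $P_e^{(n)}=\Pr\{g(\bY)\ne M\}$.
\end{definition}

A nonnegative pair $(R_1,R_2)$ is achievable if $P_e^{(n)}\to0$ for some sequence of $(\lceil2^{nR_1}\rceil,\lceil2^{nR_2}\rceil,n)$ codes. The achievable pairs and their limits form the capacity region.

Besides elementary properties of entropy, we use three standard facts: the weak law of large numbers, Fano's inequality $H(M|\bY)\le1+P_e^{(n)}\log|\mathcal M|$, and the fact that an affine function on a nonempty bounded polytope attains its minimum at a vertex.

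\section{Capacity Results for the Action-MAC}\label{sec:main}
\subsection{Capacity Region}
\begin{theorem}[{\cite[Theorem 1]{DPS}}]\label{thm}
The capacity region of the finite-alphabet Action-MAC is the closure of the set of nonnegative pairs $(R_1,R_2)$ such that
\begin{equation}\label{eq:region}
\begin{aligned}
R_2&\le I(U;Y|X_1)-I(U;S|A,X_1),\\
R_1+R_2&\le I(X_1,U;Y)-I(X_1,U;S|A)
\end{aligned}
\end{equation}
for some distribution
\begin{equation}\label{eq:form}
P=P_{X_1}P_{A|X_1}P_{S|A}P_{U|S,A,X_1}P_{X_2|X_1,S,U}P_{Y|X_1,X_2,S}
\end{equation}
with $|\mathcal U|\le|\mathcal A||\mathcal S||\mathcal X_1||\mathcal X_2|+1$.
\end{theorem}

We prove achievability for every finite $\mathcal U$, and the converse without the $+1$ in the cardinality bound.

For a distribution of the form (\ref{eq:form}), define
\begin{equation}\label{eq:Delta}
\Delta=H(Y|X_1,U)+I(U;S|X_1,A).
\end{equation}
Since $I(X_1;S|A)=0$, we have $I(X_1,U;S|A)=I(U;S|X_1,A)$. Hence (\ref{eq:region}) is the same as
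\begin{equation}\label{eq:region2}
R_2\le H(Y|X_1)-\Delta,\qquad R_1+R_2\le H(Y)-\Delta .
\end{equation}
This form suggests the proof. Informally, one message pair occupies about $2^{n\Delta}$ output sequences. There are about $2^{nH(Y)}$ likely outputs in all, and about $2^{nH(Y|X_1)}$ once the common message is fixed.

\subsection{Special Cases}
If $|\mathcal S|=1$ and $U=X_2$, then $\Delta=H(Y|X_1,X_2)$ is the ordinary noise entropy of the MAC. If $|\mathcal A|=1$, Theorem \ref{thm} gives the region of \cite{SSV}. If $|\mathcal X_1|=1$ and $R_1=0$, it gives the capacity $\max\,[I(U;Y)-I(U;S|A)]$ of \cite{W}.

\section{Proof of Achievability}\label{sec:ach}
Each message pair gets one exponential variable for every sequence in $\mathcal U^n$. The informed encoder uses these variables to sample $\bU$ from exactly the desired conditional distribution. The sampling rule is classical; it is known as the Gumbel-max trick, and it appears in this form in \cite[Remark 1]{LE}.

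\begin{lemma}\label{lem:race}
Let $q$ be a distribution on a finite set, and let $Z(u)\sim\mathrm{Exp}(1)$ be independent. Let $T=\min_uZ(u)/q(u)$, and let $U$ be the minimizer. Then $U\sim q$ and $T\sim\mathrm{Exp}(1)$.
\end{lemma}
\begin{IEEEproof}
If $q(u)>0$, then $Z(u)/q(u)$ has density $q(u)e^{-q(u)r}$, and all the other ratios exceed $r$ with probability $e^{-(1-q(u))r}$. Thus $\Pr\{U=u,\,T>t\}=\int_t^\infty q(u)e^{-r}\,dr=q(u)e^{-t}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of achievability]
Let $P$ have the form (\ref{eq:form}), let $R_1,R_2\ge0$ satisfy (\ref{eq:region2}), and let $\delta>0$. We code at the rates $R_j'=\max\{R_j-\delta,0\}$, so that $L_j=\lceil2^{nR_j'}\rceil$ satisfies
\begin{equation}\label{eq:sizes}
L_j-1\le2^{n(R_j-\delta)},\qquad L_j\le2\cdot2^{nR_j}.
\end{equation}
The letter $p$ denotes the $n$-fold product of $P$, as well as its marginals and conditionals.

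{\it Code Construction}: Draw $\bX_1(m_1)\sim p(\bx_1)$ independently for each $m_1$. Given these, draw $\bA(m)\sim p(\ba|\bX_1(m_1))$ independently for each $m=(m_1,m_2)$. Independently of all codewords, draw i.i.d.\ variables $Z(m,\bu)\sim\mathrm{Exp}(1)$ for $m\in\mathcal M$ and $\bu\in\mathcal U^n$.

{\it Encoding}: To send $m$, the uninformed encoder transmits $\bX_1=\bX_1(m_1)$. The informed encoder takes the action $\bA=\bA(m)$, observes $\bS$, selects
\begin{equation}\label{eq:enc}
\bU=\arg\min_{\bu}\frac{Z(m,\bu)}{p(\bu|\bX_1,\bA,\bS)},
\end{equation}
and transmits $\bX_2\sim p(\bx_2|\bX_1,\bS,\bU)$. This last randomization is removed at the end.

{\it Decoding}: The decoder computes the weights
\[
w(m',\bu)=p\big(\bu|\bX_1(m_1'),\bA(m')\big)\;p\big(\bY|\bX_1(m_1'),\bu\big),
\]
finds the pair $(m',\bu)$ with the smallest score $Z(m',\bu)/w(m',\bu)$, and outputs $m'$.

{\it Analysis of the probability of error}: Fix the message $m$ that is sent. The variables $Z(m,\cdot)$ are independent of $(\bX_1,\bA,\bS)$. By Lemma \ref{lem:race}, the tuple $(\bX_1,\bA,\bS,\bU,\bX_2,\bY)$ therefore has exactly the distribution $p$, and the minimum $T$ in (\ref{eq:enc}) is $\mathrm{Exp}(1)$. The score of $(m,\bU)$ is almost surely finite and equals
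\begin{equation}\label{eq:tau}
\tau=T\cdot\frac{p(\bU|\bX_1,\bA,\bS)}{p(\bU|\bX_1,\bA)\,p(\bY|\bX_1,\bU)}.
\end{equation}
The transmission uses the codebook only through $\bX_1$, $\bA(m)$ and $Z(m,\cdot)$. So, given $\bX_1$, the rest of the codebook is independent of $(\bY,\tau)$. Hence
\begin{align}
\Pr\{\text{error}\mid\bX_1,\bY,\tau\}
&\stackrel{(a)}{\le}\sum_{m'\ne m}\sum_{\bu}\Pr\big\{Z(m',\bu)\le\tau\,w(m',\bu)\,\big|\,\bX_1,\bY,\tau\big\}\nonumber\\
&\stackrel{(b)}{\le}\tau\sum_{m'\ne m}E\Big[\sum_{\bu}w(m',\bu)\,\Big|\,\bX_1,\bY,\tau\Big]\nonumber\\
&\stackrel{(c)}{=}(L_2-1)\,\tau\,p(\bY|\bX_1)+(L_1-1)L_2\,\tau\,p(\bY),\label{eq:union}
\end{align}
where\\
$(a)$ holds because an error requires a pair with $m'\ne m$ to score at most $\tau$,\\
$(b)$ holds because $Z(m',\bu)$ is independent of $(\bX_1,\bY,\tau,w(m',\bu))$ and $1-e^{-t}\le t$,\\
$(c)$ averages over $\bA(m')$, using
\[
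\sum_{\ba,\bu}p(\ba|\bx_1)\,p(\bu|\bx_1,\ba)\,p(\by|\bx_1,\bu)=p(\by|\bx_1).
\]
For the $L_2-1$ wrong messages with $m_1'=m_1$, this gives $p(\bY|\bX_1)$. For the other $(L_1-1)L_2$, a further average over $\bX_1(m_1')$ gives $p(\bY)$.

The distribution of $T$ does not depend on $n$, so $\frac1n\log T\to0$ in probability. By (\ref{eq:Delta}), (\ref{eq:tau}) and the law of large numbers,
\[
\tfrac1n\log\tau\to\Delta,\qquad \tfrac1n\log p(\bY|\bX_1)\to-H(Y|X_1),\qquad \tfrac1n\log p(\bY)\to-H(Y)
\]
in probability. By (\ref{eq:region2}) and (\ref{eq:sizes}), each of the two terms in (\ref{eq:union}) is then at most $2^{-n\delta/2}$, outside an event whose probability tends to zero uniformly in $m$. Thus the error probability, averaged over messages and codebooks, tends to zero.

Fix a codebook that does at least as well as the average. For each $(m,\bs)$, replace the random $\bX_2$ by a value that minimizes the conditional error probability. The resulting deterministic codes achieve $(R_1',R_2')$. Letting $\delta\to0$ shows that $(R_1,R_2)$ is in the capacity region.
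\end{IEEEproof}

{\it Remark}: The analysis in \cite{LA} asks the decoder to recover $\bU$ as well as the message. It must therefore compare two minimizations over the same variables, which is the task of the matching lemma. For our code, it would also add a term for $m'=m$ to the bound. When $U$ determines $A$, that term has exponent $I(U;S|X_1,A)-I(U;Y|X_1,A)$; compare the two-stage coding condition of \cite{KOS}. Theorem \ref{thm} does not require this exponent to be negative, so a further argument would be needed. Summing over wrong messages only avoids both steps.

\section{Proof of Converse}\label{sec:conv}
We now show that every code defines a distribution of the form (\ref{eq:form}) for which $n\Delta$ is exactly $H(\bY|M)$.

\begin{IEEEproof}[Proof of the converse]
Take any $(L_1,L_2,n)$ code. Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and set
\[
U_i=(M,Y^{i-1},S_{i+1}^n),\qquad U=(Q,U_Q),\qquad (X_1,A,S,X_2,Y)=(X_{1,Q},A_Q,S_Q,X_{2,Q},Y_Q).
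\]

{\it The distribution}: These variables have three properties.
\begin{enumerate}
\item $U$ determines $(X_1,A)$, since it contains $(M,Q)$.
\item Given $(X_1,A)$, the state $S$ has distribution $P_{S|A}$. Indeed, by (\ref{eq:model}) this holds given $(M,Q)$, which determines $(X_1,A)$.
\item Given $(X_1,A,S,U,X_2)$, the output $Y$ has distribution $P_{Y|X_1,X_2,S}$. Indeed, by (\ref{eq:model}) this holds given $(M,Q,\bS,Y^{Q-1})$, which determines those five variables.
\end{enumerate}
Any distribution with properties 1)--3) has the form (\ref{eq:form}), because 1) lets us drop $A$ from $P_{X_2|X_1,A,S,U}$. By 1) and 2), it also satisfies
\begin{equation}\label{eq:Delta2}
\Delta=H(S|A)+H(Y|U)-H(S|U).
\end{equation}

{\it The identity}: Let $h_i=H(Y^i,S_{i+1}^n|M)$ for $0\le i\le n$. Splitting off $H(Y^{i-1},S_{i+1}^n|M)$ from both $h_i$ and $h_{i-1}$ by the chain rule gives
\[
h_i-h_{i-1}=H(Y_i|U_i)-H(S_i|U_i).
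\]
By (\ref{eq:model}), $h_0=H(\bS|M)=nH(S|M,Q)=nH(S|A)$. Summing over $i$, we obtain
\begin{equation}\label{eq:identity}
H(\bY|M)=h_n=n\big[H(S|A)+H(Y|U)-H(S|U)\big]=n\Delta .
\end{equation}

{\it The rate bounds}: Put $r_1=\frac1nI(M_1;\bY)$ and $r_2=\frac1nI(M_2;\bY|M_1)$. Conditioning reduces entropy and $M_1$ determines $\bX_1$, so (\ref{eq:identity}) gives
\begin{align*}
r_2&=\tfrac1nH(\bY|M_1)-\Delta\le H(Y|M_1,Q)-\Delta\le H(Y|X_1)-\Delta,\\
r_1+r_2&=\tfrac1nH(\bY)-\Delta\le H(Y|Q)-\Delta\le H(Y)-\Delta .
\end{align*}
Thus the nonnegative pair $(r_1,r_2)$ satisfies (\ref{eq:region2}).

{\it The cardinality bound}: Let $K=|\mathcal A||\mathcal S||\mathcal X_1||\mathcal X_2|$. Keep the conditional distribution of $(X_1,A,S,X_2,Y)$ given each $u$ in the support of $U$, and replace $P_U$ by any weights $\lambda(u)\ge0$ that satisfy the $K$ equations
\[
\sum_u\lambda(u)\,P(x_1,a,s,x_2|u)=P(x_1,a,s,x_2).
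\]
These equations force $\sum_u\lambda(u)=1$, so the admissible weights form a bounded polytope, which contains $P_U$. Every admissible $\lambda$ preserves properties 1)--3) and the distribution of $(X_1,A,S,X_2,Y)$. Hence only $\Delta$ can change in (\ref{eq:region2}), and by (\ref{eq:Delta2}) it is affine in $\lambda$. Choose a vertex that minimizes $\Delta$; then $(r_1,r_2)$ still satisfies (\ref{eq:region2}). A vertex has at most $K$ nonzero entries, since otherwise the corresponding columns of the system would be linearly dependent and $\lambda$ could be moved in two opposite directions. So we may take $|\mathcal U|\le K$.

{\it The limit}: The differences $\log L_1-nr_1=H(M_1|\bY)$ and $\log L_2-nr_2=H(M_2|M_1,\bY)$ are nonnegative and add up to $H(M|\bY)$. Along a sequence of codes that achieves $(R_1,R_2)$, Fano's inequality gives $H(M|\bY)=o(n)$, and so $(r_1,r_2)\to(R_1,R_2)$. Therefore every achievable pair, and every limit of such pairs, lies in the closed set described in Theorem \ref{thm}.
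\end{IEEEproof}

\section{Conclusions}\label{sec:end}
The capacity region of the finite-alphabet Action-MAC is governed by the single quantity $\Delta$. In the direct part, $\Delta$ is the exponent of the score of the transmitted pair, and the union bound (\ref{eq:union}) produces both rate constraints. In the converse, $\Delta$ is the entropy per symbol of the output given the messages, and the identity (\ref{eq:identity}) produces the same two constraints.

\begin{thebibliography}{99}
\bibitem{DPS} L. Dikstein, H. H. Permuter and S. Shamai (Shitz), ``MAC with action-dependent state information at one encoder,'' arXiv:1212.4626, 2012; {\it IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{GP} S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random parameters,'' {\it Probl. Control Inf. Theory}, vol. 9, pp. 19--31, 1980.
\bibitem{SSV} A. Somekh-Baruch, S. Shamai (Shitz) and S. Verd\'u, ``Cooperative multiple-access encoding with states available at one transmitter,'' {\it IEEE Trans. Inf. Theory}, vol. 54, 2008.
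\bibitem{W} T. Weissman, ``Capacity of channels with action-dependent states,'' {\it IEEE Trans. Inf. Theory}, vol. 56, pp. 5396--5411, 2010.
\bibitem{KPS} T. Kopetz, H. H. Permuter and S. Shamai (Shitz), ``Multiple access channels with combined cooperation and partial cribbing,'' arXiv:1404.0832, 2014.
\bibitem{YAG} M. H. Yassaee, M. R. Aref and A. Gohari, ``A technique for deriving one-shot achievability results in network information theory,'' arXiv:1303.0696, 2013.
\bibitem{LE} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' {\it IEEE Trans. Inf. Theory}, vol. 64, 2018; arXiv:1701.02827.
\bibitem{LA} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' {\it IEEE Trans. Inf. Theory}, vol. 67, 2021; arXiv:1812.03616.
\bibitem{LL} Y. Liu and C. T. Li, ``One-shot coding over general noisy networks,'' arXiv:2402.06021, 2024.
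\bibitem{Cover} T. M. Cover, ``Broadcast channels,'' {\it IEEE Trans. Inf. Theory}, vol. 18, pp. 2--14, 1972.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, {\it Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.
\bibitem{Kramer} G. Kramer, ``Teaching IT: An identity for the Gelfand-Pinsker converse,'' {\it IEEE Inf. Theory Soc. Newsletter}, vol. 61, 2011.
\bibitem{KOS} K. Kittichokechai, T. J. Oechtering and M. Skoglund, ``Coding with action-dependent side information and additional reconstruction requirements,'' arXiv:1202.1484, 2012.
\end{thebibliography}

\end{document}
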